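# Accelerated non-convex optimization on manifolds at the rate set by the Hessian spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criscitiello and Boumal showed that, on a manifold with bounded geometry, $\tilde O(\epsilon^{-7/4})$ first-order queries suffice to find an $\epsilon$-critical point of a function with $L$-Lipschitz gradient and Lipschitz Hessian. We show that $L$ can be replaced by a bound on the $k$-th largest Hessian eigenvalue at nearly critical points. This holds for any $k$, at an amortized price of $O(k^{1/3})$ queries per iteration. For Hessians bounded in Schatten $q$-norm, the rate becomes $O(\epsilon^{-(7q+9)/(4q+6)})$ in all dimensions. For the trace norm this is $O(\epsilon^{-8/5})$, whereas the best earlier rate we know of, even in Euclidean space, is $\tilde O(\epsilon^{-5/3})$. A matching lower bound for deterministic algorithms is proved for every $q$. The method is deterministic, works on every complete manifold, and tolerates adversarial gradient errors proportional to $\epsilon$. A randomized extension finds second-order critical points.

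## 1 Introduction

This paper is about the problem
$$\min_{x\in\mathcal M} f(x), \tag{P}$$
with $\mathcal M$ a Riemannian manifold of dimension $d$ and $f$ a smooth, possibly non-convex function. The task is to reach a point with gradient norm at most $\epsilon$ using few gradient queries.

Suppose the gradient is $L$-Lipschitz, the Hessian is $\rho$-Lipschitz, and the initial gap is at most $\Delta$. The main theorem of Criscitiello and Boumal (2020, Thm. 1.3) solves this task with
$$O\big(\Delta\,L^{1/2}\hat\rho^{1/4}\epsilon^{-7/4}\log^6(1/\epsilon)\big),\qquad \hat\rho=\rho+L\sqrt K, \tag{1}$$
queries. Here $K$ bounds the sectional curvatures, the derivative of the curvature tensor is also bounded, and $\epsilon$ must be small relative to both bounds. The exponent $7/4$ is now known to be optimal in Euclidean space (Zhou, 2026; Zhang et al., 2026). A polynomial improvement must therefore use a finer description of $f$ than $(L,\rho,\Delta)$.

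The constant $L$ is a coarse description. It charges the same price whether the Hessian has one large eigenvalue or millions. This suggests a question:

> *How does the cost of finding a critical point depend on the whole spectrum of the Hessian?*

We give an upper bound for arbitrary spectra, and show that it is optimal for deterministic methods on every Schatten class.

Our algorithm, $\mathtt{TAM}$ (*tangent acceleration with memory*), runs a momentum method in one tangent space at a time. It also maintains a low-rank estimate of the Hessian, which it transports along its path and corrects only when the estimate gives a wrong prediction. Three facts drive the analysis:

1. Each correction exhibits either a descent direction or one more large eigenvalue.
2. Corrections do not destroy momentum.
3. The accuracy needed for a run of $N$ momentum steps persists for $N^2$ runs.

As a result, about $N^3$ large eigenvalues can be absorbed at constant-factor cost.

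Our upper bounds rest on one assumption. It includes no Lipschitz condition on the gradient and no condition on curvature.

**A1.** *The manifold $\mathcal M$ is complete. The function $f$ is twice continuously differentiable, its Hessian is $\rho$-Lipschitz, and $f(x_0)-\inf f\le\Delta$, where $\rho,\Delta>0$.*

### Main optimization results

**Definition 1.1.** We call $x$ an *$\epsilon$-FOCP* if $\|\operatorname{grad}f(x)\|\le\epsilon$, and an *$(\epsilon,\epsilon')$-SOCP* if in addition $\operatorname{Hess}f(x)\succeq-\epsilon' I$.

Let $\lambda_k(x)$ be the positive part of the $k$-th largest eigenvalue of $\operatorname{Hess}f(x)$, with $\lambda_k(x)=0$ for $k>d$. For $\epsilon>0$, define
$$\mathcal C=\Big\{x: f(x)\le f(x_0),\ \|\operatorname{grad}f(x)\|^2\le\epsilon^2+\lambda_1(x)\sqrt{\epsilon^3/\rho}\Big\},$$
$$L_k=\sup_{x\in\mathcal C}\lambda_k(x),\qquad T=1+432\,\Delta\rho^{1/2}\epsilon^{-3/2}.$$
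If the gradient is $L$-Lipschitz, then $L\ge L_1\ge L_2\ge\cdots$, and all points of $\mathcal C$ have gradient norm $O(\epsilon^{3/4})$ as $\epsilon\to0$.

**Theorem 1.2.** *Assume A1. Let $k,N$ be positive integers such that*
$$N^3\ge k,\qquad N^2\sqrt{\rho\epsilon}\ge L_k. \tag{2}$$
*Given $x_0,\rho,\epsilon,N$, the deterministic algorithm $\mathtt{TAM}$ returns an $\epsilon$-FOCP after at most $13NT+4k$ gradient queries. For the smallest admissible $N$, this is*
$$O\left(k+\Big(1+\frac{\Delta\rho^{1/2}}{\epsilon^{3/2}}\Big)\Big(k^{1/3}+\frac{L_k^{1/2}}{(\rho\epsilon)^{1/4}}\Big)\right). \tag{3}$$
*A variant given only $x_0,\rho,\epsilon$ uses $O(N_*T+N_*^3)$ queries, where $N_*$ is the least positive integer $N$ with $L_{N^3}\le N^2\sqrt{\rho\epsilon}$.*

*Both claims hold even if every gradient query carries an arbitrary error of norm at most $\epsilon/144$. No function values are used, and the hidden constants are universal.*

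With $k=1$, the leading term of (3) is at most (1). Our contribution lies in the freedom to choose $k$, which changes the exponent when the spectrum decays.

**Corollary 1.3.** *Assume A1, and let $q,\tau>0$ be such that $\sum_k\lambda_k(x)^q\le\tau^q$ on $\mathcal C$. If $\epsilon$ is small enough in terms of $\Delta,\rho,\tau$, then the variant, which knows neither $q$ nor $\tau$, uses*
$$O\Big(\Delta\,\tau^{\frac q{2q+3}}\,\rho^{\frac{q+3}{4q+6}}\,\epsilon^{-\frac{7q+9}{4q+6}}\Big) \tag{4}$$
*gradient queries.*

The resulting dimension-free exponents of $1/\epsilon$ compare as follows.

| Hessian bounded in | Bound (1) | Euclidean, from Liu et al. (2023) | This paper |
|---|---|---|---|
| trace norm | $7/4$ | $5/3$ | $8/5$ |
| Frobenius norm | $7/4$ | $17/10$ | $23/14$ |
| Schatten $q$-norm | $7/4$ | $\frac{7q+3}{4q+2}$ | $\frac{7q+9}{4q+6}$ |

**Theorem 1.4.** *Assume A1 and (2), with exact gradients. Given also $\Delta$ and $\delta\in(0,1)$, a randomized algorithm returns an $\epsilon$-FOCP after $O(k+NT\log^3(2dT/\delta))$ gradient queries. With probability at least $1-\delta$, this point is an $(\epsilon,\sqrt{\rho\epsilon})$-SOCP.*

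### Main lower bound

**Theorem 1.5.** *Fix $q,\Delta,\rho,\tau>0$. For every small enough $\epsilon$ there is a dimension $d$ with the following property. For any deterministic algorithm on $\mathbb R^d$ with access to exact values and gradients, there is a smooth $f$ such that:*

- *A1 holds with $x_0=0$, and the Hessian has Schatten $q$-norm at most $\tau$ everywhere;*
- *to find an $\epsilon$-FOCP, the algorithm needs at least*
$$c_q\,\Delta\,\tau^{\frac q{2q+3}}\rho^{\frac{q+3}{4q+6}}\epsilon^{-\frac{7q+9}{4q+6}}$$
*queries, where $c_q>0$ depends only on $q$.*

### Related literature

In Euclidean space, gradient methods with rate $\tilde O(\epsilon^{-7/4})$ are due to Carmon et al. (2017) and Jin et al. (2018). Li and Lin (2023) removed the logarithms. On manifolds, Agarwal et al. (2021) and Zhang and Jiang (2023) analyze regularized Newton methods, which access the Hessian.

Two lines of Euclidean work are closest to ours. The first exploits spectral decay. Liu et al. (2023) solve $\mu$-strongly convex quadratic problems under a Schatten bound with $\tilde O((\tau/\mu)^{q/(2q+1)})$ gradients. Solving a fresh subproblem at each iteration, with $\mu\approx\sqrt{\rho\epsilon}$, gives the Euclidean column of the table.

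The second line reuses Hessian information (Doikov et al., 2023). In dimension $d$, Jiang et al. (2025) obtain $O(d^{1/4}\epsilon^{-13/8})$ gradient queries, and Adil et al. (2025) obtain $\tilde O(d^{1/3}\epsilon^{-3/2})$. The latter rate corresponds to $k=d+1$ in (3), and the balance that produces the cube root is theirs. Their method accepts Hessian approximations that are accurate in operator norm, which could be supplied by randomized sketching. We never form such an approximation. This is what permits a deterministic method under one-sided spectral bounds.

Several ingredients are borrowed. The inner iteration uses the relative-error proximal steps of Monteiro and Svaiter (2013), with undamped momentum and averaging as in Marumo and Takeda (2023). Jiang and Mokhtari (2023) update a Hessian estimate after rejected proximal steps. Our update formula is a projected Powell symmetric Broyden update. On manifolds, transported quasi-Newton operators go back to Gabay (1982), and finite-difference Hessians are studied by Boumal (2015). The second-order test is shifted inverse iteration.

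The lower bound uses the zero-chains and resisting rotations of Carmon et al. (2020, 2021), blocks of path Laplacians as in Zhou (2026), and smooth gates similar to those of Arjevani et al. (2023). To these we add a nested switch that keeps the rank of the Hessian small.

## 2 Riemannian tools and a transported Hessian memory

For $s\in\mathrm T_x\mathcal M$, let $P_s$ denote parallel transport along $t\mapsto\operatorname{Exp}_x(ts)$ from $t=0$ to $t=1$. It is an isometry, and a star denotes the adjoint. Write $H=\operatorname{Hess}f(x)$. The Lipschitz condition in A1 means that, for all $x$ and $s$,
$$\|P_s^*\operatorname{Hess}f(\operatorname{Exp}_xs)P_s-H\|\le\rho\|s\|. \tag{5}$$
Integrating along the geodesic gives the standard bounds (Criscitiello and Boumal, 2020, Prop. 2.4)
$$\|P_s^*\operatorname{grad}f(\operatorname{Exp}_xs)-\operatorname{grad}f(x)-Hs\|\le\tfrac\rho2\|s\|^2, \tag{6}$$
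$$f(\operatorname{Exp}_xs)\le f(x)+\langle\operatorname{grad}f(x),s\rangle+\tfrac12\langle s,Hs\rangle+\tfrac\rho6\|s\|^3. \tag{7}$$

Suppose that at the current point we can compute *products* $\tilde H(v)$ with $\|\tilde H(v)-Hv\|\le\zeta\|v\|$. The map $\tilde H$ need not be linear.

A *memory* consists of a self-adjoint operator $B$ and an orthogonal projector $\Pi$ on the current tangent space. The empty memory is $B=0$, $\Pi=I$. Two operations modify it.

- To **record** a unit vector $e$ in the range of $\Pi$, compute $y=\Pi\tilde H(e)$ and set
$$B\leftarrow B+ye^*+ey^*-\langle y,e\rangle ee^*,\qquad \Pi\leftarrow\Pi-ee^*.$$
- To **move** by $s$, set $x\leftarrow\operatorname{Exp}_xs$, $B\leftarrow P_sBP_s^*$ and $\Pi\leftarrow P_s\Pi P_s^*$.

Different records may be made at different points. The next lemma shows that the error caused by moving does not grow with the number of records.

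**Lemma 2.1.** *Start from an empty memory. Perform $n$ records, and moves of total length $t$, in any order. Then $\Pi B\Pi=0$, and at the current point*
$$\|H-B-\Pi H\Pi\|\le2\rho t+2\zeta\sqrt n.$$
*Moreover, a record does not change $Bv$ for any $v$ already in $\ker\Pi$.*

*Proof.* Identify the successive tangent spaces by parallel transport. The recorded vectors are then orthonormal. A move leaves $B$ and $\Pi$ fixed and, by (5), changes $H$ by at most $\rho\|s\|$. The operator $X=H-B-\Pi H\Pi$ is initially zero, and the moves contribute at most $2\rho t$ to it in norm.

Consider a record. Let $\Pi'=\Pi-ee^*$ and write $y=\Pi He+\xi$, where $\|\xi\|\le\zeta$. The increment of $B$ is
$$\Pi H\Pi-\Pi'H\Pi'+\xi'e^*+e\xi'^*,\qquad \xi'=\xi-\tfrac12\langle\xi,e\rangle e.$$
Hence $X$ changes by $-(\xi'e^*+e\xi'^*)$, with $\|\xi'\|\le\zeta$. By orthonormality, the sum of the $n$ operators $\xi'e^*$ has Frobenius norm at most $\zeta\sqrt n$. This proves the bound.

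The increment of $B$ annihilates $\ker\Pi$, because $y$ and $e$ lie in the range of $\Pi$. Its compression to the range of $\Pi'$ is zero, because $\Pi'e=0$. The other two claims follow. ∎

## 3 Assumptions and parameters for $\mathtt{TAM}$

Assume A1 and (2), and let $r=\frac16\sqrt{\epsilon/\rho}$. We divide all lengths by $r$ and divide $f$ by $\rho r^3$. This preserves geodesics and parallel transports. It divides gradient norms by $\rho r^2$ and Hessian eigenvalues by $\rho r$. The set $\mathcal C$ and the number $T$ are unchanged. In the new units,
$$\rho=1,\qquad\epsilon=36,\qquad T=1+2\Delta,\qquad L_k\le6N^2,$$
and gradient errors have norm at most $1/4$. We set
$$\ell=128N^2.$$

Let $g$ be the oracle's answer at the current point $x$. For a unit vector $v$, let $\tilde H(v)=P_v^*g'-g$, where $g'$ is the answer at $\operatorname{Exp}_xv$. Extend $\tilde H$ by positive homogeneity, with $\tilde H(0)=0$. Each product costs at most one query, and (6) gives
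$$\|\tilde H(v)-Hv\|\le\|v\|. \tag{8}$$

For $z\in\mathrm T_x\mathcal M$, define the model $m_z(s)=\langle z,s\rangle+\frac12\langle s,Hs\rangle$. For $\|s\|\le1$, inequalities (7) and (6) give
$$m_g(s)\le-1\ \Longrightarrow\ f(\operatorname{Exp}_xs)\le f(x)-\tfrac12, \tag{9}$$
$$\|g+Hs\|\le33\ \Longrightarrow\ \|\operatorname{grad}f(\operatorname{Exp}_xs)\|\le\epsilon. \tag{10}$$

A unit vector $v$ with $\langle v,Hv\rangle\le-2$ is called a *negative direction*. It satisfies $m_g(\pm v)\le-1$ for the sign that makes $\langle g,\pm v\rangle\le0$.

## 4 Acceleration with memory in a tangent space

We describe three nested routines. When one of them *reports* a vector, all three stop, and the normalized vector is returned as a negative direction. The proofs for this section are in Appendix A.

A vector $w$ is a *mistake* if its computed product satisfies $\|\tilde H(w)-Bw\|>\frac\ell4\|w\|$. Mistakes trigger the first routine, in which $B$ and $\Pi$ always denote their current values.

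> **Algorithm 1: $\mathtt{Repair}(w)$**
> 1. Record $e=\Pi w/\|\Pi w\|$.
> 2. If $\Pi Be\ne0$, record its normalization $e'$. If then $\Pi Be'\neq0$, record its normalization $e''$.
> 3. Let $S$ be spanned by $e$ and, if defined, $e'$. Let $\beta$ be an eigenvalue of largest modulus of the compression of $B$ to $S$, with unit eigenvector $v\in S$.
> 4. If $\beta<0$, report $v$. Otherwise, call this repair *positive*.

**Lemma 4.1 (Mistakes count eigenvalues).** *Consider a repair at $x$. Suppose that, since the memory was last emptied, there have been at most $N^2$ moves, each of length at most one, and at most $N^3+N^2$ repairs, including this one. Then the repair is well defined, and any vector it reports is a negative direction. If it is the $j$-th positive repair since the memory was emptied, then $\lambda_j(x)>16N^2$.*

The second routine uses the memory to compute an approximate proximal step.

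> **Algorithm 2: $\mathtt{Prox}(p)$**
> 1. If $B$ has an eigenvalue at most $-\ell/2$, let $w$ be a corresponding unit eigenvector. Otherwise, let $w=-(B+\ell I)^{-1}p$.
> 2. Compute $a=\tilde H(w)$. If $w$ is a mistake, run $\mathtt{Repair}(w)$ and go to step 1.
> 3. If $w$ was chosen as an eigenvector, report it. Otherwise, return $(w,a)$.

The third routine adds momentum. Its analysis involves $B$ only through the test in step 2 of $\mathtt{Prox}$, so $B$ may change during a run.

> **Algorithm 3: $\mathtt{Solve}(z)$**
>
> Set $s_0=v_0=0$ and $p_0=z$. For $j=0,\dots,N-1$:
> 1. Set $p=p_j+\tilde H(v_j)$ and $(w_j,a_j)=\mathtt{Prox}(p)$.
> 2. Set $u_j=v_j+w_j$. If $\langle\tilde H(u_j),u_j\rangle<-3\|u_j\|^2$, report $u_j$.
> 3. Set $s_{j+1}=s_j+u_j$, $\ p_{j+1}=p+a_j$ and $v_{j+1}=v_j-p_{j+1}/\ell$.
> 4. If $\theta=4N\|v_{j+1}\|>1$, return the *descent step* $s=\pm s_{j+1}/\theta$, with the sign chosen so that $\langle z,s\rangle\le0$.
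>
> If the loop ends, return the *stationary step* $s=\frac1N\sum_{j=1}^Ns_j$.

**Lemma 4.2 (Descend or solve).** *Suppose all repairs satisfy the hypothesis of Lemma 4.1. Then $\mathtt{Solve}(z)$ produces one of the following:*

1. *a negative direction;*
2. *a descent step, with $\|s\|\le1$ and $m_z(s)\le-1$;*
3. *a stationary step, with $\|s\|\le1$ and $\|z+Hs\|\le33$.*

*It uses at most $3N$ products, plus at most four for each mistake.*

## 5 First-order critical points

> **Algorithm 4: $\mathtt{TAM}(x_0)$**
>
> Start at $x=x_0$. Group the iterations into *phases* of $N^2$, and empty the memory at the start of each phase. In each iteration:
> 1. Query the gradient at $x$ to obtain $g$.
> 2. If $\|g\|\ge2$ and $u=g/\|g\|$ satisfies $\langle\tilde H(u),u\rangle+1\le\frac12\|g\|^2$, move by $-2u/\|g\|$ and end the iteration.
> 3. Otherwise, run $\mathtt{Solve}(g)$.
>    - For a negative direction $v$, move by $\pm v$, with $\langle g,\pm v\rangle\le0$.
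>    - For a descent step $s$, move by $s$.
>    - For a stationary step $s$, output $\operatorname{Exp}_xs$.

*Proof of Theorem 1.2.* By (8), a move $s$ in step 2 has $\|s\|\le1$ and
$$m_g(s)=-2+2\langle u,Hu\rangle/\|g\|^2\le-1.$$
If step 3 is reached instead, then (8) gives $\|g\|^2<4+2\lambda_1(x)$. In that case
$$\|\operatorname{grad}f(x)\|^2\le2\|g\|^2+\tfrac18\le9+4\lambda_1(x). \tag{11}$$

We show by induction along the run that every repair satisfies the hypothesis of Lemma 4.1. Assume this for all earlier repairs. By Lemma 4.2 and (9), every earlier move had length at most one and decreased $f$ by at least $1/2$. Together with (11), this shows that every repair so far took place in $\mathcal C$.

A $k$-th positive repair within a phase would therefore give $L_k>16N^2$, which is false. So the current phase contains at most $k-1\le N^3-1$ earlier positive repairs. Any other repair ends its iteration, so the phase contains fewer than $N^2$ earlier repairs of that kind. This closes the induction.

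Every iteration except the last decreases $f$ by at least $1/2$. Thus there are at most $1+2\Delta=T$ iterations. By (10), the output is an $\epsilon$-FOCP.

Apart from mistakes that lead to positive repairs, an iteration uses at most $2+3N+4\le9N$ queries. There are at most $1+T/N^2$ phases, and in each of them those mistakes cost at most $4k$ queries. The total is at most
$$9NT+4k(1+T/N^2)\le13NT+4k.$$

For the variant, start with $N=1$. Whenever a phase reaches its $N^3$-th positive repair, double $N$ and restart the current iteration as the first of a new phase. The hypothesis of Lemma 4.1 now holds by construction. That lemma shows that a doubling occurs only if $L_{N^3}>16N^2$, which forces $N<N_*$. Hence $N<2N_*$ throughout.

If $T_N$ iterations are completed with parameter $N$, the count above bounds the queries made with that parameter by $13N(T_N+1)+4N^3$. Since $\sum_NT_N\le T$, summing over powers of two gives $O(N_*T+N_*^3)$. ∎

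*Proof of Corollary 1.3.* We use the original units. The hypothesis gives $L_k\le\tau k^{-1/q}$, so
$$N_*\le\big\lceil(\tau/\sqrt{\rho\epsilon})^{q/(2q+3)}\big\rceil.$$
In particular $N_*^2=O(\epsilon^{-1/2})$, so $N_*^2\le T$ for small $\epsilon$. The query count is then $O(N_*T)$, which gives (4). ∎

## 6 Second-order critical points

In this section gradients are exact. For $\gamma\ge0$, let $\mathtt{Solve}_\gamma$ be $\mathtt{Solve}$ with $\gamma I$ added to $B$ and to $\tilde H$ in Algorithms 2 and 3. Algorithm 1 still acts on the unshifted memory.

The shift changes neither the product error (8) nor the set of mistakes. A negative direction of $H+\gamma I$ is also one of $H$. Hence Lemma 4.2 holds for $\mathtt{Solve}_\gamma$, with $H+\gamma I$ in place of $H$ in outcomes 2 and 3. Appendix B uses this to prove the following.

**Lemma 6.1 (Testing the Hessian).** *Let $f(x)\le f(x_0)$, and suppose all repairs satisfy the hypothesis of Lemma 4.1. There is a randomized test that returns either a negative direction or nothing. It makes $O(\log^3(2dT/\delta))$ calls to routines $\mathtt{Solve}_\gamma$ and as many additional queries. If $\lambda_{\min}(H)<-1024$, it returns a negative direction with probability at least $1-\delta/T$.*

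*Proof of Theorem 1.4.* Run $\mathtt{TAM}$ with tolerance $(6/1025)^2\epsilon$ and parameter $14N$. The set $\mathcal C$ shrinks, condition (2) still holds, and $T$ grows by at most a constant factor. Whenever the algorithm is about to output $\operatorname{Exp}_xs$, first run the test at $x$. If it returns a negative direction, move along that direction as in step 3 and continue.

The bounds on iterations and repairs from Section 5 do not depend on the number of calls to $\mathtt{Solve}$ in an iteration. They remain valid, and give the stated query count.

At most $T$ tests are run. By a union bound, the last base point has $\lambda_{\min}(H)\ge-1024$ with probability at least $1-\delta$. By (5), the Hessian at the output then has no eigenvalue below $-1025$. In the original units, this threshold is $-\sqrt{\rho\epsilon}$. ∎

## 7 A matching lower bound

We now work in Euclidean space. Derivatives $\nabla^j$ are measured in operator norm, and the output of an algorithm is counted as a query. The value of $C$ may change from line to line.

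**Proposition 7.1.** *For each integer $h\ge1$ there is $C$ with the following property. For all integers $N\ge C$ and $2\le b\le N^3$, there is a dimension in which every deterministic first-order algorithm admits a smooth $f$ satisfying*
$$f(0)-\inf f\le Cb^hN^2,\quad\|\nabla^3f\|\le C,\quad\|\nabla^2f\|\le CN^2,\quad\operatorname{rank}\nabla^2f\le CN^3$$
*everywhere, and $\|\nabla f\|>1/20$ at the first $b^hN^3$ queries.*

*Proof of Theorem 1.5.* Fix an integer $h>2+3/q$. Apply Proposition 7.1 to the rescaled algorithm and use the function $x\mapsto20\epsilon rf(x/r)$, with $r=\sqrt{20C\epsilon/\rho}$. Its Hessian is $\rho$-Lipschitz, and its gradient has norm greater than $\epsilon$ at the queries.

Up to constants depending on $q$, its Hessian has Schatten $q$-norm at most $\sqrt{\rho\epsilon}\,N^{2+3/q}$, and its gap is at most $b^hN^2\epsilon^{3/2}\rho^{-1/2}$. For a small enough $c>0$ depending on $q$, both budgets are met by
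$$N=\big\lfloor c(\tau/\sqrt{\rho\epsilon})^{q/(2q+3)}\big\rfloor,\qquad b=\big\lfloor(c\Delta\rho^{1/2}\epsilon^{-3/2}N^{-2})^{1/h}\big\rfloor.$$
As $\epsilon\to0$, both integers tend to infinity. Eventually $b\le N^3$, because $\frac3{2h}<\frac{3q}{4q+6}$. Finally, $b^hN^3\ge2^{-h}c\,\Delta\rho^{1/2}\epsilon^{-3/2}N$, which is the claimed order. ∎

The proposition rests on two lemmas, proved in Appendix C. Set $W=N^2$. The first lemma builds a stage that costs $N^3$ queries while lowering the function by only $O(W)$.

**Lemma 7.2 (One stage).** *For large $N$, there is a smooth function $F(x,z)$ on $\mathbb R^{3NW}\times\mathbb R$ with the following properties. The coordinates of $x$ are partitioned into $n=W(N+2)$ ordered layers, and $z$ forms layer $n+1$. For a universal $C$:*

1. *$F\ge-CW$, $\ F(0,0)\le0$, $\ |\partial_zF|\le1$, and $\|\nabla^jF\|\le CW^{3-j}$ for $0\le j\le3$.*
2. *If $1\le t\le n$ and $(x,z)$ vanishes on all layers $\ge t$, then $\nabla F(x,z)$ vanishes on all layers $>t$.*
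3. *If $\chi\in[0,1]$ and $\|x+\chi\nabla_xF(x,z)\|\le1/20$, then $|F(x,z)|\le CW$. If also $\chi=1$ and $|z|\le1$, then $\partial_zF(x,z)=-1$.*

The second lemma activates many stages in turn, while depending locally on few coordinates.

**Lemma 7.3 (Switch).** *Let $h\ge0$ and $b\ge2$ be integers, let $\Gamma\ge1$, and set $J=b^h$. There are smooth functions $V:\mathbb R^J\to\mathbb R$ and $\chi_1,\dots,\chi_J:\mathbb R^J\to[0,1]$, all independent of $u_J$, such that:*

1. *Near any point, at most one $\chi_i$ is not identically zero, and all these functions together depend on at most $hb$ coordinates.*
2. *$|V|,\|\nabla V\|\le CJW$ and $\|\nabla^2V\|,\|\nabla^3V\|\le C$, where $C$ depends only on $h$ and $\Gamma$. Also $\|\nabla^j\chi_i\|\le C_hW^{-j}$ for $j\le3$, where $C_h$ depends only on $h$.*
3. *If $u_j=0$, then near $u$ none of the functions depends on the $j$-th coordinate, and $\chi_{j+1}$ vanishes there when $j<J$.*
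4. *If $\|\nabla V(u)\|<\Gamma$, there is an $i$ such that $\chi_i=1$ near $u$, $\ \partial_iV(u)\le0$, and either $|u_i|<1$ or $i=J$.*

*Proof of Proposition 7.1.* Let $y\in\mathbb R^{3NW+n}$ and $\xi\in\mathbb R^{J(n+1)}$. Define
$$f(y,\xi)=\tfrac12\|y\|^2+V(u)+\sum_{i=1}^J\chi_i(u)F(O_i^\top y,u_i),\qquad u_i=\langle w_i,\xi\rangle.$$
Each matrix $O_i$ has $3NW$ orthonormal columns, and $w_1,\dots,w_J$ are orthonormal. These objects, and a constant $\Gamma$ depending only on $h$, are chosen below.

*Regularity.* Locally, the sum has at most one nonzero term. The Leibniz rule and the two lemmas give $\|\nabla^2f\|\le CW$, $\ \|\nabla^3f\|\le C$ and $f(0)-\inf f\le CJW$. Locally, $f$ depends only on $y$ and on at most $hb+1$ of the $u_i$. Its Hessian therefore has rank at most $6N^3+hb+1\le CN^3$.

*The gradient is large wherever $u_J=0$.* Suppose that $u_J=0$ and $\|\nabla f\|\le1/20$. Choose $i$ so that all $\chi_j$ with $j\ne i$ vanish near $u$, and let $x=O_i^\top y$. Then
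$$O_i^\top\nabla_yf=x+\chi_i(u)\nabla_xF(x,u_i).$$
Lemma 7.2(3) gives $|F(x,u_i)|\le C_0W$ for a universal $C_0$. Differentiating $f$ in $u$ now yields
$$\|\nabla V(u)\|\le\tfrac1{20}+C_0C_h+1<\Gamma,\qquad\text{where }\Gamma:=C_0C_h+2.$$
By Lemma 7.3(4) and $u_J=0$, we have $\chi_i=1$ near $u$, $\ \partial_iV(u)\le0$ and $|u_i|<1$. The second part of Lemma 7.2(3) gives $\partial f/\partial u_i\le-1$, a contradiction.

*The adversary.* Divide the first $Jn\ge b^hN^3$ queries into $J$ rounds of $n$ queries each.

- On receiving query $t$ of round $i$, choose the columns of $O_i$ in layer $t$. Take them orthonormal, orthogonal to the earlier columns of $O_i$, and orthogonal to the $y$-parts of the first $t$ queries of this round.
- At the end of round $i$, choose a unit vector $w_i$ orthogonal to the earlier $w_j$ and to the $\xi$-parts of all queries so far.

The dimensions of $y$ and $\xi$ allow these choices.

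At query $t$ of round $i$, we then have $u_j=0$ for all $j\ge i$, and $(O_i^\top y,u_i)$ vanishes on all layers $\ge t$. By Lemmas 7.3(3) and 7.2(2), the value and gradient of $f$ at that query depend only on vectors already chosen. All answers are thus consistent with the final function. Each of the $Jn$ queries has $u_J=0$, which completes the proof. ∎

## 8 Discussion of the main results

### About the spectral condition

Bounding eigenvalues only from above matters on curved spaces. On the unit sphere, consider
$$f(x)=\frac1n\sum_{i=1}^n\phi(\langle a_i,x\rangle),\qquad\|a_i\|=1,$$
with $\phi$ smooth and $t\phi'(t)\ge0$. Smoothed $\ell_1$ objectives for finding sparse vectors have this form.

The Riemannian Hessian is the compression of the Euclidean Hessian to the tangent space, minus a nonnegative multiple of the identity. Its trace norm can grow with $d$. Nevertheless, $\sum_k\lambda_k(x)\le\max_{[-1,1]}|\phi''|$, and $\rho$ is bounded in terms of $\phi$ alone. Corollary 1.3 therefore gives $O(\epsilon^{-8/5})$ gradient queries, uniformly in $n$, $d$ and the data.

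### About the cost model

Our bounds count gradient queries only. Unlike the method of Criscitiello and Boumal, $\mathtt{TAM}$ uses parallel transport. It stores and transports $O(k+N^2)$ tangent vectors and does linear algebra in their span. On the other hand, it never differentiates the exponential map. Its finite differences all have length $r=\frac16\sqrt{\epsilon/\rho}$, which is why errors proportional to $\epsilon$ are harmless.

## 9 Conclusions and perspectives

For functions with Lipschitz Hessians bounded in Schatten $q$-norm, the deterministic first-order complexity over all complete manifolds has exponent exactly $(7q+9)/(4q+6)$. This interpolates between the exponent $3/2$ of cubic regularization, as $q\to0$, and the exponent $7/4$ of (1), as $q\to\infty$.

Two questions remain open. Theorem 1.5 concerns deterministic algorithms, and we do not know whether randomization improves the exponent. Also, our speed-up uses a memory that grows with $1/\epsilon$, and it is unclear how much of it survives with a bounded number of stored vectors.

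## Appendix A: Proofs from Section 4

*Proof of Lemma 4.1.* Each repair makes at most three records. So there are at most $3(N^3+N^2)\le6N^4$ records up to the end of the present repair. By Lemma 2.1 and (8), at all times up to then,
$$\|H-B-\Pi H\Pi\|\le2N^2+2\sqrt6N^2\le7N^2. \tag{12}$$

Let $\Pi_0$ be the projector at the start of the repair. Since $w$ is a mistake and $\ell/4=32N^2$, inequalities (8) and (12) give
$$\|\Pi_0H\Pi_0w\|>24N^2\|w\|.$$
Thus $e$ is well defined and $\|\Pi_0He\|>24N^2$. The vector $y=\Pi_0\tilde H(e)$ used to record $e$ then has $\|y\|>23N^2$.

Before this record, $\Pi_0B\Pi_0=0$. Afterwards, therefore, $\Pi_0Be=y$. By the choice of $e'$ we have $y\in S$, so the compression of $B$ to $S$ maps $e$ to $y$. Hence $|\beta|>23N^2$.

At the end of the repair $\Pi v=0$, so (12) gives $|\langle v,Hv\rangle-\beta|\le7N^2$. If $\beta<0$, then $v$ is a negative direction.

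Now let $v_1,\dots,v_j$ be the eigenvectors from the positive repairs, transported to the current point. By step 2, each repair ends with both $S$ and $BS$ contained in $\ker\Pi$. By Lemma 2.1, later records do not change $B$ on $S$. The subspaces of later repairs lie in the range of this $\Pi$. Consequently, the $v_i$ are orthonormal, $\langle v_i,Bv_{i'}\rangle=0$ for $i\ne i'$, and $\langle v_i,Bv_i\rangle>23N^2$.

Their span lies in the kernel of the current $\Pi$. By (12), every unit vector $v$ in this $j$-dimensional space has $\langle v,Hv\rangle>16N^2$. The Courant–Fischer theorem gives $\lambda_j(x)>16N^2$. ∎

*Proof of Lemma 4.2.* Each pass through the loop uses at most three products outside of mistakes. A mistake costs its own product and at most three records. This proves the count.

Next we check the reported vectors. Those from $\mathtt{Repair}$ are covered by Lemma 4.1. An eigenvector reported by $\mathtt{Prox}$ is not a mistake, so
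$$\langle w,Hw\rangle\le-\ell/2+\ell/4+1\le-2.$$
By (8), a reported $u_j$ also gives a negative direction, while an unreported one satisfies
$$\langle u_j,Hu_j\rangle\ge-4\|u_j\|^2. \tag{13}$$

Suppose $s_1,\dots,s_n$ have been computed. For $j<n$ we have $p_{j+1}+\ell w_j=a_j-Bw_j$, with $B$ taken at the time $w_j$ was accepted. Therefore
$$\|p_{j+1}+\ell w_j\|\le\tfrac\ell4\|w_j\|. \tag{14}$$
Since $p_{j+1}=\ell(v_j-v_{j+1})$, this implies $\|w_j\|\le\frac43\|v_{j+1}-v_j\|$. Hence
$$\Lambda:=\sum_{j<n}(\|v_j\|+\|w_j\|)\le4N\max_{j\le n}\|v_j\|. \tag{15}$$
For all $j\le n$, the updates and (8) give
$$\|s_j\|\le\Lambda,\qquad\|p_j-(z+Hs_j)\|\le\Lambda. \tag{16}$$

Expand the quadratic $m_z$ around $s_{j+1}$, and use (13) and (16):
$$\begin{aligned}m_z(s_{j+1})-m_z(s_j)&=\langle z+Hs_{j+1},u_j\rangle-\tfrac12\langle u_j,Hu_j\rangle\\&\le\langle p_{j+1},u_j\rangle+\Lambda\|u_j\|+2\|u_j\|^2.\end{aligned}$$
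The momentum update and (14) give
$$\langle p_{j+1},u_j\rangle+\tfrac\ell2\big(\|v_{j+1}\|^2-\|v_j\|^2\big)=\tfrac1{2\ell}\big(\|p_{j+1}+\ell w_j\|^2-\ell^2\|w_j\|^2\big)\le0.$$
Summing over $j<n$ and using $\sum_j\|u_j\|\le\Lambda$, we obtain
$$m_z(s_n)\le-\tfrac\ell2\|v_n\|^2+3\Lambda^2. \tag{17}$$

Suppose a descent step is returned from $s_n$. Then $v_n$ is the longest momentum so far, so $\Lambda\le\theta$ by (15), and $\|s\|\le1$. Since $\frac\ell2\|v_n\|^2=4\theta^2$, inequality (17) gives $m_z(s_n)\le-\theta^2$. As $\theta>1$,
$$m_z(s)=-\frac{|\langle z,s_n\rangle|}\theta+\frac{\langle s_n,Hs_n\rangle}{2\theta^2}\le\frac{m_z(s_n)}{\theta^2}\le-1.$$

If instead the loop ends, then $\Lambda\le1$ for $n=N$, so $\|s\|\le1$. Moreover $\sum_{j=1}^Np_j=-\ell v_N$. Averaging (16) gives
$$\|z+Hs\|\le\ell\|v_N\|/N+1\le33.\qquad∎$$

## Appendix B: Proof from Section 6

*Proof of Lemma 6.1.* Let $\zeta=\delta/(100T\sqrt d)$. By (6), a finite difference of length $\zeta$ gives a product $\hat H(v)$ with $\|\hat H(v)-Hv\|\le\zeta\|v\|$. The test stops as soon as it finds a negative direction.

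*Solving shifted systems.* Let $\gamma\ge2^{12}$ and $z\ne0$, and call $\mathtt{Solve}_\gamma(66z/\|z\|)$. A descent step $s$ is nonzero and satisfies
$$\langle s,(H+\gamma I)s\rangle\le132\|s\|-2\le2178\|s\|^2,$$
so it yields a negative direction. A stationary step, multiplied by $\|z\|/66$, is a vector $a$ with
$$\|a\|\le\|z\|/66,\qquad\|z+(H+\gamma I)a\|\le\|z\|/2.$$

Given a unit vector $y$, start from $z=-y$ and repeatedly replace $z$ by $z+\hat H(a)+\gamma a$. Each repetition multiplies $\|z\|$ by at most $2/3$, and the product errors sum to at most $3\zeta/66$. After $O(\log(1/\zeta))$ repetitions, the sum $w$ of the vectors $a$ satisfies
$$\|(H+\gamma I)w-y\|\le\zeta. \tag{18}$$
In particular, $w\ne0$.

*The test.* For each power of two $\gamma\in[2^{12},4T]$, draw $y$ uniformly from the unit sphere. Then repeat the following $\lceil\log_{1.1}(1/\zeta)\rceil$ times. Compute $w$ as in (18). If $\|w\|\ge6/(5\gamma)$, return $w/\|w\|$. Otherwise, replace $y$ by $w/\|w\|$.

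The total cost is as claimed. A returned vector is a negative direction, because $\zeta\le1/100$ and
$$\langle w,(H+\gamma I)w\rangle\le(1+\zeta)\|w\|\le0.85\,\gamma\|w\|^2.$$

*Success probability.* Let $e$ be a unit eigenvector for $\lambda=\lambda_{\min}(H)<-1024$. Applying (7) to $\pm e$ shows that $|\lambda|\le2\Delta+1/3\le T$. So one of the shifts satisfies $-\gamma/2\le\lambda<-\gamma/4$.

A uniform unit vector satisfies $\Pr(|\langle e,y\rangle|<t)\le t\sqrt d$. Thus, with probability at least $1-\delta/T$, the initial $y$ for that shift has $|\langle e,y\rangle|\ge100\zeta$. Whenever this inequality holds, (18) gives
$$|\langle e,w\rangle|\ge0.99\cdot\frac4{3\gamma}|\langle e,y\rangle|.$$
Each repetition that returns nothing therefore multiplies $|\langle e,y\rangle|$ by at least $0.99\cdot\frac43\cdot\frac56=1.1$. Since $|\langle e,y\rangle|\le1$, the test must find a negative direction. ∎

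## Appendix C: Proofs from Section 7

Fix a smooth nondecreasing function $\sigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

*Proof of Lemma 7.2.* Write $x=(x_1,\dots,x_W)$ with $x_i\in\mathbb R^{3N}$. Let $A$ be $18N^2$ times the Laplacian of the path on $3N$ vertices. Then $0\preceq A\preceq72W I$, and the second smallest eigenvalue of $A$ is $72N^2\sin^2(\pi/(6N))\ge8$. So $G=(I+A)^{-1}$ has norm one, and is within $1/9$ of the orthogonal projector onto constant vectors.

Let $a$ and $a'$ be the normalized indicator vectors of the first and last $N$ vertices. Then
$$\langle a',Ga\rangle\ge\tfrac13-\tfrac19=\tfrac29,\qquad\langle a',Ga'\rangle\ge\tfrac29. \tag{19}$$

Define
$$\Psi(t)=\sigma(20t),\qquad\Phi(t)=\int_{-\infty}^t\sigma(2-|s|)\,ds,\qquad\kappa(t)=\frac1t\int_0^t(1-\sigma(s))\,ds,$$
with $\kappa(0)=1$. Then set
$$Q(x)=\tfrac12\sum_{i=1}^W\langle x_i,Ax_i\rangle,\qquad U(x,z)=-\sum_{i=0}^W\Psi(\langle a',x_i\rangle)\,\Phi(\langle a,x_{i+1}\rangle),$$
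$$\bar Q(x)=\kappa(\|x\|^2/W^2)\,Q(x),\qquad F=\bar Q+U.$$
Here $\Psi(\langle a',x_0\rangle)$ stands for $1$, and $\langle a,x_{W+1}\rangle$ stands for $z$.

*Item 1.* The terms of $U$ depend on mutually orthogonal groups of at most two unit directions. Hence
$$-CW\le U\le0,\qquad\|\nabla U\|\le CN,\qquad\|\nabla^2U\|,\|\nabla^3U\|\le C,\qquad|\partial_zU|\le1.$$
Next, $\bar Q(x)=W^3Q_0(x/W)$, where $Q_0(x)=\kappa(\|x\|^2)Q(x)/W\ge0$. On the unit ball, the derivatives of $Q_0$ of orders zero to three are bounded by a universal constant. Outside the ball, $Q_0$ is homogeneous of degree zero, so the same bounds hold there. Item 1 follows.

*Item 2.* Within each block, let the first $N$ coordinates form one layer, let each of the next $N$ coordinates form its own layer, and let the last $N$ form one layer. Order the blocks consecutively.

The matrix $A$ couples only equal or adjacent layers. Differentiating the factor $\kappa$ contributes a multiple of $x$. The term $i=0$ of $U$ involves only layer one. Every other term of $U$ involves two adjacent layers, and vanishes near any point where the first of them is zero. This proves item 2.

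*Item 3.* Since $t\kappa(t)$ is nondecreasing, $\langle x,\nabla\bar Q(x)\rangle\ge0$. Taking the inner product of $x+\chi\nabla_xF$ with $x$ gives
$$\|x\|^2+\chi\langle x,\nabla\bar Q(x)\rangle\le(1+C\chi N)\|x\|.$$
So $\|x\|\le1+C\chi N$, which is at most $W/2$ for large $N$. Thus $\bar Q=Q$ near $x$, and $2\chi Q(x)\le(1+C\chi N)^2$.

If $\chi\ge1/N$, this gives $Q(x)\le CW$. If $\chi<1/N$, then $\|x\|\le C$, and again $Q(x)\le CW$. In both cases $|F|\le CW$.

Now let $\chi=1$. Block by block, the hypothesis reads
$$x_i=G(\alpha_ia+\beta_ia'+\eta_i),\qquad\|\eta_i\|\le1/20,$$
where
$$\alpha_i=\Psi(\langle a',x_{i-1}\rangle)\Phi'(\langle a,x_i\rangle)\ge0,\qquad\beta_i=\Psi'(\langle a',x_i\rangle)\Phi(\langle a,x_{i+1}\rangle)\ge0.$$
Suppose $\Psi(\langle a',x_{i-1}\rangle)=1$, as is the case for $i=1$. If $\alpha_i+\beta_i\le1/2$, then $|\langle a,x_i\rangle|\le1$ and so $\alpha_i=1$, a contradiction. Therefore (19) gives
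$$\langle a',x_i\rangle\ge\tfrac19-\tfrac1{20}>\tfrac1{30},$$
and $\Psi(\langle a',x_i\rangle)=1$. By induction this holds for $i=W$. Hence $\partial_zF=-\Phi'(z)=-1$ when $|z|\le1$. ∎

*Proof of Lemma 7.3.* We use induction on $h$. For $h=0$, take $V=0$ and $\chi_1=1$.

For $h\ge1$, let $\bar V$ and $\bar\chi_i$ be the functions for $h-1$, defined on $\mathbb R^{\bar J}$ with $\bar J=b^{h-1}$. Split $u$ into consecutive blocks $u^1,\dots,u^b\in\mathbb R^{\bar J}$, and let $z_a$ be the last coordinate of $u^a$. With $R=\bar JW$, define the gates
$$g_a(z)=1-\sigma\Big(\sum_{c<a}\sigma(3-|z_c|/R)+\mathbf 1_{a<b}\,\sigma(|z_a|/R-1)\Big),\qquad a=1,\dots,b.$$
These functions are smooth. On the support of $g_a$, we have $|z_c|\ge7R/3$ for all $c<a$, and $|z_a|\le5R/3$ if $a<b$. The supports are therefore disjoint closed sets.

We claim that, for a universal $C$,
$$\|\nabla^jg_a\|\le CR^{-j},\qquad j\le3. \tag{20}$$
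The inner sum has the form $S=\sum_c\varphi_c(z_c/R)$. Each $\varphi_c$ is nonnegative with bounded second derivative, so $(\varphi_c')^2\le C\varphi_c$. Derivatives of $g_a$ vanish unless $S\le1$, and in that case $\|\nabla S\|\le C/R$. The tensors $\nabla^2S$ and $\nabla^3S$ are diagonal, so their norms are at most $C/R^2$ and $C/R^3$. The chain rule gives (20).

Let $\psi$ be the odd function with $\psi'(t)=\sigma(|t|)\,\sigma(3R+1-|t|)$. It is nondecreasing and vanishes near zero. It satisfies $|\psi|\le4R$, its first three derivatives are universally bounded, and $\psi'(t)=1$ for $1\le|t|\le3R$. Set
$$V(u)=\sum_{a=1}^bg_a(z)\bar V(u^a)-\Gamma'\sum_{a<b}\psi(z_a),\qquad\chi_{(a-1)\bar J+i}(u)=g_a(z)\,\bar\chi_i(u^a).$$
The function $\bar V(u^a)$ does not depend on $z_a$, and $|\bar V|\le CR$. By (20), every partial derivative of the first sum with respect to a $z_c$ is at most some $C'$ in absolute value, with $C'$ depending only on $h$ and $\Gamma$. We take $\Gamma'=\Gamma+C'$. None of the new functions depends on $z_b=u_J$.

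*Item 1.* Locally, at most one gate is nonzero. The coordinates involved are $z_1,\dots,z_{b-1}$ and, by induction, at most $(h-1)b$ coordinates of one block.

*Item 2.* Apply the Leibniz rule with (20), using $R\ge W\ge1$ and $|\bar V|,\|\nabla\bar V\|\le CR$. The sum of the $\psi(z_a)$ has absolute value at most $4bR=4JW$ and gradient norm at most $\sqrt b$. Its second and third derivatives are diagonal and bounded. The functions $\chi_i$ do not involve $\Gamma$.

*Item 3.* If the $j$-th coordinate is not one of the $z_a$, the claim follows by induction. If it is $z_a$ and $z_a=0$, then the gates and $\psi(z_a)$ are locally independent of it. When $a<b$, the factor $g_{a+1}$ of $\chi_{j+1}$ also vanishes nearby.

*Item 4.* Suppose $\|\nabla V(u)\|<\Gamma$. By the choice of $\Gamma'$, each $a<b$ has either $|z_a|<1$ or $|z_a|>3R$. Let $a$ be the first such index with $|z_a|<1$, and let $a=b$ if there is none. Near $u$, we have $g_a=1$ and all other gates vanish.

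It follows that $\|\nabla\bar V(u^a)\|<\Gamma$. Let $i$ be the index given by induction for $u^a$. Then $\chi_{(a-1)\bar J+i}=1$ near $u$. If $i<\bar J$, the remaining claims are inherited from $\bar V$. If $i=\bar J$, the relevant coordinate is $z_a$. When $a<b$, we have $|z_a|<1$ and $\partial V/\partial z_a=-\Gamma'\psi'(z_a)\le0$. When $a=b$, the index is $J$ and this derivative is zero. ∎
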